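\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Yil}{Y{\i}ld{\i}r{\i}m}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\fa}{\mathsf{a}}
\newcommand{\fb}{\mathsf{b}}
\newcommand{\fd}{\mathsf{d}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\fq}{\mathsf{q}}
\newcommand{\fr}{\mathsf{r}}
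\newcommand{\fs}{\mathsf{s}}
\newcommand{\ft}{\mathsf{t}}
\newcommand{\fu}{\mathsf{u}}
\newcommand{\fw}{\mathsf{w}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\relint}{relint}

\begin{document}

\title{Relaxations of KKT Conditions Strengthen No Finite SDP-RLT Bound and No Invariant Relaxation over a Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when linearized optimality conditions can improve a convex relaxation of a nonconvex quadratic program. \Yil{} proved that the KKT conditions leave the SDP-RLT bound unchanged if that bound is attained. We show that a finite SDP-RLT bound need not be attained, and we prove that finiteness alone suffices, even after an infinite family of second-order and global optimality conditions is added. Over a polytope, we determine all convex relaxations at least as tight as the RLT relaxation that the linearized KKT conditions never improve. They are exactly those that are invariant under the affine flows that preserve the polytope. This class contains every level of the RLT and moment-RLT hierarchies, as well as the SDP-RLT relaxation with triangle inequalities, but not the RLT relaxation with triangle inequalities. Finally, we show that a direct extension of the second-order relaxation of Burer and Chen can strictly improve the SDP-RLT bound.

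\medskip\noindent
\textbf{Keywords:} Quadratic programming; RLT relaxation; Semidefinite relaxation; KKT conditions; Self-dual cones

\medskip\noindent
\textbf{Mathematics Subject Classification (2020):} 90C20, 90C22, 90C26, 90C46
\end{abstract}

\section{Introduction}\label{Sec1}

The subject of this paper is the quadratic program
\[
\tag{$\mathsf{QP}$}\label{QP}
\nu^*=\inf\{\fq(x): x\in\sF\},
\]
with objective function and feasible region
\[
\fq(x)=\tfrac12 x^\top Qx+c^\top x,\qquad
\sF=\{x\in\R^n: G^\top x\le g,\ H^\top x=h\}.
\]
Here $Q\in\R^{n\times n}$ is symmetric and may be indefinite, $c\in\R^n$, $G\in\R^{n\times m}$, $H\in\R^{n\times p}$, $g\in\R^m$, and $h\in\R^p$.

Two standard lower bounds on $\nu^*$ come from the reformulation-linearization technique~\cite{SA99} (the RLT relaxation) and from its combination with the Shor relaxation~\cite{Shor87} (the SDP-RLT relaxation). Every minimizer of \eqref{QP} is a KKT point. One may therefore append the KKT system before relaxing, in the hope of a better bound.

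\Yil{} showed that nothing is gained in this way if the RLT bound is finite~\cite[Theorem~1]{Y25}. For the SDP-RLT bound, the same conclusion is proved when the bound is finite \emph{and attained}~\cite[Theorem~2]{Y25}. That proof applies complementary slackness at an optimal solution, so it does not cover an unattained bound. Both proofs also use the explicit dual of the relaxation at hand, and they do not address tighter relaxations. We remove the first restriction for all polyhedra and the second for polytopes. We obtain the following results.

\begin{enumerate}
\item The KKT conditions do not change a finite SDP-RLT bound, whether or not it is attained. This remains true after adding an infinite family of global optimality conditions, which imply the second-order conditions along all affine tangent directions (see Theorem~\ref{thm1}).

\item A finite SDP-RLT bound can be unattained, so Theorem~\ref{thm1} covers strictly more instances than~\cite[Theorem~2]{Y25}. Its hypothesis cannot be weakened to $\nu^*>-\infty$ (see Examples~\ref{ex1} and~\ref{ex2}).

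\item For a polytope $\sF$ and any convex relaxation contained in the RLT or SDP-RLT relaxation, we give a necessary and sufficient condition under which the linearized KKT conditions leave the bound unchanged for every objective function (see Theorem~\ref{thm2}).

\item The condition holds at every level of the RLT and moment-RLT hierarchies, and for the SDP-RLT relaxation with triangle inequalities. It fails for the RLT relaxation with triangle inequalities (see Corollaries~\ref{cor1} and~\ref{cor2} and Example~\ref{ex4}).

\item The last section of~\cite{Y25} asks whether the second-order construction of Burer and Chen~\cite{BC11} extends to general quadratic programs, and whether the bound then stays the same. We give a direct extension and show that it can strictly improve the SDP-RLT bound (see Example~\ref{ex3}).
\end{enumerate}

Sections~\ref{lit} and~\ref{notation} cover earlier work and notation. Section~\ref{Sec2} defines the relaxations. We treat the SDP-RLT relaxation over an arbitrary polyhedron in Section~\ref{Sec3} and general relaxations over a polytope in Section~\ref{Sec4}. Section~\ref{Sec5} lists the questions that remain.

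\subsection{Literature Review}\label{lit}

The reformulation of \eqref{QP} through its KKT system goes back to Giannessi and Tomasin~\cite{GT73}. Its semidefinite relaxations underlie the finite branch-and-bound methods of~\cite{BV08,CB12}. For box constraints, Burer and Chen~\cite{BC11} proved that several relaxations of first- and second-order conditions are equivalent to the Shor relaxation. The closest work to ours is~\cite{Y25}, whose relaxations we adopt. To our knowledge, its two theorems are the strongest earlier results of this kind for general polyhedra. As in~\cite{Y25}, the KKT system enters our relaxations through products of degree two. Products of higher degree behave differently and can give exact relaxations~\cite{DNP07,Nie19}.

Our proofs use several known ideas. In Section~\ref{Sec3}, we optimize over a Gram factor of the matrix variable, as in~\cite{BM03}, and apply the Frank--Wolfe existence theorem~\cite{FW56}. Barker and Foran~\cite{BF76} showed that a convex cone contained in its dual lies in a self-dual cone. We need a polyhedral version, for which we give a short proof and claim no novelty. Related constructions for polytopes appear in~\cite[Section~7]{Jensen}, and self-dual polyhedral cones are linked to doubly nonnegative matrices in~\cite{GL23}. In Section~\ref{Sec4}, the passage from an infinitesimal condition to invariance is in the spirit of Nagumo's theorem~\cite{Nagumo42}. Idempotent maps that do not increase a relaxed objective also occur in work on persistency in discrete optimization~\cite{Shek14}.

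\subsection{Notation}\label{notation}

We write $G_i$ for the $i$th column of $G$, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\relint$ for the relative interior. The dual of a cone $\sK\subseteq\R^k$ is $\sK^*=\{u: u^\top v\ge0\text{ for all }v\in\sK\}$. The symbol $\circ$ denotes composition. A \emph{quadratic} is a polynomial of degree at most two.

A \emph{linearization} in a given list of variables is a linear functional $\sL$ on the quadratics in those variables such that $\sL(1)=1$. We apply $\sL$ entrywise to vectors and matrices. A linearization in $x$ is thus determined by the usual lifted variables $(\sL(x),\sL(xx^\top))$.

\section{Optimality Conditions and Their Relaxations}\label{Sec2}

This section restates the relaxations of~\cite{Y25} in terms of linearizations and then introduces a tighter one. We keep the standing assumption of~\cite{Y25}.

\begin{assumption}\label{as1}
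We have $\rank(H)=p<n$, and some $x^\circ$ satisfies $G^\top x^\circ<g$ and $H^\top x^\circ=h$.
\end{assumption}

In particular, $\sA=\{x: H^\top x=h\}$ is the affine hull of $\sF$.

\subsection{First-Order Conditions}

Define the slacks and the stationarity residual by
\[
\fs_0=1,\qquad \fs_i(x)=g_i-G_i^\top x\quad(1\le i\le m),\qquad \fr(x,y,z)=Qx+c+Gy+Hz,
\]
and let
\[
\sP=\{(x,y,z)\in\R^n\times\R^m\times\R^p: x\in\sF,\ y\ge0,\ \fr(x,y,z)=0\}.
\]
The KKT conditions say that $(x,y,z)\in\sP$ and $y_i\fs_i(x)=0$ for $1\le i\le m$.

Every relaxation below minimizes $\sL(\fq)$. We denote its infimum by $\nu^*$ with the name of the relaxation as a subscript. The RLT relaxation $(\mathsf{R})$ ranges over the linearizations in $x$ with
\begin{equation}\label{R}
\sL(\fs_i\fs_j)\ge0\quad(0\le i,j\le m),\qquad \sL\big((H^\top x-h)\,\fa\big)=0\quad\text{for all affine }\fa(x).
\end{equation}
The RLT relaxation $(\mathsf{R+})$ of the KKT system ranges over the linearizations in $(x,y,z)$ with
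\begin{align}
&\sL(\fa\fb)\ge0 &&\text{for all }\fa,\fb\in\{\fs_0,\dots,\fs_m,y_1,\dots,y_m\},\label{Rp1}\\
&\sL\big((H^\top x-h)\,\fa\big)=0,\quad \sL(\fr\,\fa)=0 &&\text{for all affine }\fa(x,y,z),\label{Rp2}\\
&\sL(y_i\fs_i)=0 &&\text{for }1\le i\le m.\label{Rp3}
\end{align}
The SDP-RLT relaxations $(\mathsf{SR})$ and $(\mathsf{SR+})$ arise from $(\mathsf{R})$ and $(\mathsf{R+})$ by adding
\begin{equation}\label{psd}
\sL(\fa^2)\ge0\quad\text{for all affine }\fa\text{ in the respective variables}.
\end{equation}

These are the four relaxations with the same names in~\cite{Y25}. There, $(\mathsf{R+})$ and $(\mathsf{SR+})$ also list the constraint
\begin{equation}\label{implied}
\sL(x^\top Qx+c^\top x+g^\top y+h^\top z)=0.
\end{equation}
It follows from \eqref{Rp2} and \eqref{Rp3}, because its argument equals $x^\top\fr+\sum_i y_i\fs_i-z^\top(H^\top x-h)$.

\subsection{Global and Second-Order Conditions}

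Let $\ft:\R^{n+m+p}\to\R^n$ be affine with $\ft(\sP)\subseteq\sF$. A global minimizer $x$ with multipliers $(y,z)$ satisfies $\fq(\ft(x,y,z))\ge\fq(x)$. Accordingly, let $(\mathsf{SR{+}{+}})$ be $(\mathsf{SR+})$ together with
\begin{equation}\label{global}
\sL(\fq\circ\ft)\ge\sL(\fq)\quad\text{for all affine }\ft\text{ with }\ft(\sP)\subseteq\sF.
\end{equation}

Call a polynomial map $\fd:\R^n\to\R^n$ \emph{tangent} if, at every $x\in\sF$, we have $H^\top\fd(x)=0$ and $G_i^\top\fd(x)=0$ for each $i$ with $\fs_i(x)=0$. Then $\pm\fd(x)$ are feasible directions at $x$, so every local minimizer satisfies the second-order condition
\begin{equation}\label{soc}
\fd(x)^\top Q\,\fd(x)\ge0.
\end{equation}

\begin{lemma}\label{lem1}
The inequalities \eqref{global} imply $\sL(\fd^\top Q\,\fd)\ge0$ for every affine tangent map $\fd$.
\end{lemma}
\begin{proof}
Within $\sA$, the set $\sF$ is described by its facet-defining inequalities. If $\fs_i$ defines a facet, then the affine function $G_i^\top\fd$ vanishes on that facet, so it equals $\kappa_i\fs_i$ on $\sA$ for some $\kappa_i\in\R$. Hence $\fs_i(x\pm\epsilon\fd(x))=(1\mp\epsilon\kappa_i)\fs_i(x)$ on $\sA$. For small $\epsilon>0$, both maps $\ft_\pm(x)=x\pm\epsilon\fd(x)$ therefore send $\sF$ into $\sF$. Now use $\fq\circ\ft_++\fq\circ\ft_--2\fq=\epsilon^2\fd^\top Q\,\fd$.
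\end{proof}

\section{SDP-RLT Relaxations}\label{Sec3}

Here $\sF$ may be unbounded. After a lemma on cones, we compare $(\mathsf{SR})$, $(\mathsf{SR+})$, and $(\mathsf{SR{+}{+}})$. Three examples then mark the scope of the result.

\subsection{Self-Dual Polyhedral Cones}

The next lemma is the polyhedral version of the completion result in~\cite{BF76}.

\begin{lemma}\label{lem2}
If $\sK_0\subseteq\R^k$ is a polyhedral cone with $\sK_0\subseteq\sK_0^*$, then there is a polyhedral cone $\sK\supseteq\sK_0$ with $\sK=\sK^*$.
\end{lemma}
\begin{proof}
Let $\mathsf{O}_1,\dots,\mathsf{O}_{2^k}$ be the closed orthants of $\R^k$, and put
\[
\sK_j=\sK_{j-1}+(\sK_{j-1}^*\cap\mathsf{O}_j),\qquad j=1,\dots,2^k.
\]
Two vectors in the same orthant have a nonnegative inner product. By induction, each $\sK_j$ is therefore polyhedral and contained in $\sK_j^*$. Let $\sK=\sK_{2^k}$ and $u\in\sK^*$. Choose $j$ with $u\in\mathsf{O}_j$. Since $\sK^*\subseteq\sK_{j-1}^*$, we get $u\in\sK_j\subseteq\sK$.
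\end{proof}

\subsection{Comparison of SDP-RLT Relaxations: Finite Bound}

The Frank--Wolfe theorem~\cite{FW56} states that a quadratic, convex or not, that is bounded below on a nonempty polyhedron attains its infimum there. It does not apply to $(\mathsf{SR})$ itself. However, Lemma~\ref{lem2} places each feasible solution of $(\mathsf{SR})$ in a family of feasible solutions whose Gram factors form a polyhedron, and we can minimize over that family.

\begin{theorem}\label{thm1}
Suppose that $\nu^*_{\mathsf{SR}}>-\infty$. For every $(\mathsf{SR})$-feasible $\sL$, there is an $(\mathsf{SR{+}{+}})$-feasible $\hat\sL$ with $\hat\sL(\fq)\le\sL(\fq)$. Consequently,
\[
\nu^*_{\mathsf{SR}}=\nu^*_{\mathsf{SR+}}=\nu^*_{\mathsf{SR{+}{+}}},
\]
and this value is attained in all three relaxations or in none.
\end{theorem}
\begin{proof}
By \eqref{psd}, there are a unit vector $v\in\R^{n+1}$ and a matrix $V_0\in\R^{(n+1)\times n}$ with
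\[
\begin{bmatrix}1&\sL(x)^\top\\ \sL(x)&\sL(xx^\top)\end{bmatrix}
=\begin{bmatrix}v&V_0\end{bmatrix}^\top\begin{bmatrix}v&V_0\end{bmatrix}.
\]
For $V\in\R^{(n+1)\times n}$, let $\sL_V$ be the linearization with $\sL_V(x)=V^\top v$ and $\sL_V(xx^\top)=V^\top V$. For $\fa(x)=\alpha+a^\top x$, put $\fa[V]=\alpha v+Va$. Then $\sL=\sL_{V_0}$ and
\begin{equation}\label{gram}
\sL_V(\fa\fb)=\fa[V]^\top\fb[V]\quad\text{for all affine }\fa,\fb.
\end{equation}

By \eqref{R}, $\sL$ vanishes on the square of each component of $H^\top x-h$, so $V_0H=vh^\top$. Also by \eqref{R}, the vectors $v=\fs_0[V_0],\fs_1[V_0],\dots,\fs_m[V_0]$ have nonnegative inner products. By Lemma~\ref{lem2}, they lie in a polyhedral cone $\sK=\sK^*\subseteq\R^{n+1}$. Consider the problem
\begin{equation}\label{aux}
\min_V\left\{\tfrac12\langle Q,V^\top V\rangle+v^\top Vc:\ \fs_i[V]\in\sK\ \ (1\le i\le m),\quad VH=vh^\top\right\}.
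\end{equation}
Its feasible region is a polyhedron containing $V_0$. Its objective function is quadratic in $V$ and equals $\sL_V(\fq)$. For each feasible $V$, the linearization $\sL_V$ is $(\mathsf{SR})$-feasible, by \eqref{gram} and because $v\in\sK\subseteq\sK^*$. Thus \eqref{aux} is bounded below by $\nu^*_{\mathsf{SR}}$. By the Frank--Wolfe theorem it has a global minimizer $\hat V$, and $\sL_{\hat V}(\fq)\le\sL(\fq)$.

The constraints of \eqref{aux} are polyhedral, so the KKT conditions hold at $\hat V$. That is, there are matrices $U\in\R^{(n+1)\times m}$ and $W\in\R^{(n+1)\times p}$ such that
\begin{gather}
\hat VQ+vc^\top+UG^\top+WH^\top=0,\label{aux1}\\
U_i\in\sK^*=\sK,\qquad U_i^\top\fs_i[\hat V]=0\qquad(1\le i\le m).\label{aux2}
\end{gather}
For $\fa(x,y,z)=\alpha+a_x^\top x+a_y^\top y+a_z^\top z$, put
\[
[\fa]=\alpha v+\hat Va_x+Ua_y+Wa_z.
\]
The Gram matrix of the columns of $[\,v\ \ \hat V\ \ U\ \ W\,]$ defines a linearization $\hat\sL$ in $(x,y,z)$. It extends $\sL_{\hat V}$ and satisfies $\hat\sL(\fa\fb)=[\fa]^\top[\fb]$, so \eqref{psd} holds. All vectors $[\fs_i]$ and $[y_i]$ lie in $\sK$, which gives \eqref{Rp1}. By $\hat VH=vh^\top$ and \eqref{aux1}, the map $[\,\cdot\,]$ sends each component of $H^\top x-h$ and of $\fr$ to zero, which gives \eqref{Rp2}. The equations in \eqref{aux2} are \eqref{Rp3}. Hence $\hat\sL$ is $(\mathsf{SR+})$-feasible.

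It remains to verify \eqref{global}. The polyhedron $\sP$ is nonempty, since it contains $(\hat\sL(x),\hat\sL(y),\hat\sL(z))$. By Farkas' lemma, an affine function $\fa$ that is nonnegative on $\sP$ is a nonnegative combination of $\fs_0,\dots,\fs_m,y_1,\dots,y_m$ plus a linear combination of the components of $H^\top x-h$ and $\fr$. Therefore $[\fa]\in\sK$. If $\fa$ vanishes on $\sP$, then $[\fa]\in\sK\cap(-\sK)=\{0\}$.

Now let $\ft=(\ft_1,\dots,\ft_n)$ be affine with $\ft(\sP)\subseteq\sF$, and let $V'$ have the columns $[\ft_1],\dots,[\ft_n]$. Then $\fa[V']=[\fa\circ\ft]$ for every affine $\fa(x)$. By the preceding paragraph, $V'$ is feasible for \eqref{aux}. The global optimality of $\hat V$ yields
\[
\hat\sL(\fq\circ\ft)=\sL_{V'}(\fq)\ge\sL_{\hat V}(\fq)=\hat\sL(\fq).
\]

This proves the first assertion, and hence $\nu^*_{\mathsf{SR{+}{+}}}\le\nu^*_{\mathsf{SR}}$. The others follow because feasible solutions of $(\mathsf{SR{+}{+}})$ are feasible for $(\mathsf{SR+})$, and feasible solutions of $(\mathsf{SR+})$ restrict to feasible solutions of $(\mathsf{SR})$.
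\end{proof}

\subsection{Comparison of SDP-RLT Relaxations: Unattained and Unbounded Cases}

Our first example is covered by Theorem~\ref{thm1} but not by~\cite[Theorem~2]{Y25}.

\begin{example}\label{ex1}
Let $n=4$, $m=8$, $p=0$, and
\begin{align*}
\sF&=\{x: |x_1|\le x_3,\ |x_1+x_2|\le x_4,\ |x_1-x_2|\le x_4,\ |x_2|\le1\},\\
\fq(x)&=(x_4-x_3)^2+x_3^2+2x_4^2-3x_1^2-3x_2^2.
\end{align*}
Assumption~\ref{as1} holds with $x^\circ=(0,0,1,1)$. Write the four conditions, in order, as $|\fa_k|\le\fb_k$. Each $\ff_k=\fb_k^2-\fa_k^2$ is a product of two slacks, and
\begin{gather}
\fq+1=(x_4-x_3)^2+\ff_1+\ff_2+\ff_3+\ff_4,\label{id1}\\
\ff_2+\ff_3-2\ff_1-2\ff_4=2(x_4-x_3)(x_4+x_3)-2.\label{id2}
\end{gather}
By \eqref{id1}, $\nu^*_{\mathsf{SR}}\ge-1$.

For $\theta>0$, let $\sL_\theta$ be the average of the evaluations at the four points $(\pm\theta,\pm1,\theta,\sqrt{\theta^2+1})$. It satisfies \eqref{psd}. On these points each $\fb_k$ equals a constant $\beta_k>0$, while $\sL_\theta(\fa_k)=0$ and $\sL_\theta(\fa_k^2)=\beta_k^2$. So the slack $\fb_k\pm\fa_k$ has value $\beta_k$. A product of two such slacks has value $\beta_k\beta_l\pm\sL_\theta(\fa_k\fa_l)$, which is nonnegative by the Cauchy--Schwarz inequality. Thus $\sL_\theta$ is $(\mathsf{SR})$-feasible, and
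\[
\sL_\theta(\fq)=-1+\big(\sqrt{\theta^2+1}-\theta\big)^2\longrightarrow-1\quad\text{as }\theta\to\infty.
\]

Suppose that a feasible $\sL$ had $\sL(\fq)=-1$. By \eqref{id1}, it would vanish on each $\ff_k$ and on $(x_4-x_3)^2$. By Cauchy--Schwarz, it would also vanish on $(x_4-x_3)(x_4+x_3)$. Applying $\sL$ to \eqref{id2} would give $0=-2$. Hence $\nu^*_{\mathsf{SR}}=-1$ is not attained. Theorem~\ref{thm1} nevertheless gives $\nu^*_{\mathsf{SR+}}=\nu^*_{\mathsf{SR{+}{+}}}=-1$.
\end{example}

It is known that $\nu^*$ can be finite while the semidefinite bound is $-\infty$~\cite{Y20}. In that case the KKT conditions can close the entire gap.

\begin{example}\label{ex2}
Let $\sF=\{x\in\R^4: |x_j|\le x_4,\ j=1,2,3\}$ and $\fq(x)=x_4^2+x_1x_2+x_1x_3+x_2x_3$. For fixed $x_4$, this function is affine in each remaining variable, and it equals $0$ or $4x_4^2$ when every $x_j=\pm x_4$. Hence $\nu^*=0$.

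Let $\sL$ be the expectation under a distribution in which $x_4=\theta>0$ and $(x_1,x_2,x_3)$ has mean zero, variances $\theta^2$, and covariances $-\theta^2/2$. As in Example~\ref{ex1}, it is $(\mathsf{SR})$-feasible. Since $\sL(\fq)=-\theta^2/2$, we get $\nu^*_{\mathsf{SR}}=-\infty$.

On the other hand, $c=0$, $g=0$, and $p=0$, so \eqref{implied} forces $\sL(\fq)=0$ in $(\mathsf{SR+})$. Evaluation at the origin is feasible there. Thus $\nu^*_{\mathsf{SR+}}=\nu^*=0$.
\end{example}

\subsection{Second-Order Conditions along Quadratic Directions}

By Lemma~\ref{lem1} and Theorem~\ref{thm1}, condition \eqref{soc} with affine $\fd$ never improves a finite SDP-RLT bound. For $\sF=[0,1]^n$, Burer and Chen~\cite{BC11} use the quadratics $\fw_j=x_j(1-x_j)$. They express the second-order condition as positive semidefiniteness of the matrix $(Q_{ij}\fw_i\fw_j)$ and linearize the products $\fw_i\fw_j$ with a new semidefinite matrix variable. On the box, the tangent maps of degree at most two are exactly those with $\fd_j=\alpha_j\fw_j$ for constants $\alpha_j$. Their condition is therefore \eqref{soc} for all such maps.

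This suggests a direct extension to any polyhedron. Let $(\mathsf{SR2})$ be $(\mathsf{SR})$ with one more variable, a positive semidefinite symmetric bilinear form $\sB$ on the quadratics, subject to $\sB(1,\ff)=\sL(\ff)$ for all quadratics $\ff$ and
\begin{equation}\label{SR2}
\sum_{i,j}Q_{ij}\,\sB(\fd_i,\fd_j)\ge0\quad\text{for all tangent }\fd\text{ of degree at most two}.
\end{equation}
These maps $\fd$ form a linear space, so \eqref{SR2} is a linear matrix inequality. A global minimizer $x^*$ gives the feasible solution $\sL(\ff)=\ff(x^*)$, $\sB(\ff,\ff')=\ff(x^*)\ff'(x^*)$. The next example shows that $(\mathsf{SR2})$ is not equivalent to $(\mathsf{SR})$, even over a polytope.

\begin{example}\label{ex3}
Let the index $i$ range over $\{1,2\}$ and $j$ over $\{3,4\}$. With $\fw_k=x_k(1-x_k)$, let
\begin{align*}
\sF&=\{x\in\R^4: x\ge0,\ x_i+x_j\le1\text{ for all }i,j\},\\
\fq&=\fw_1+\fw_2+\fw_3+\fw_4-\tfrac75(x_1x_3+x_1x_4+x_2x_3-x_2x_4).
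\end{align*}
The eigenvalues of $Q$ are $-2\pm\frac75\sqrt2$, so $Q$ is negative definite. The map $\fd=(\fw_1,\fw_2,-\fw_3,-\fw_4)$ is tangent, because $\fw_k=0$ when $x_k=0$ and $\fw_i=\fw_j$ when $x_i+x_j=1$.

In $(\mathsf{SR2})$, inequality \eqref{SR2} forces the positive semidefinite matrix $(\sB(\fd_k,\fd_l))$ to vanish. By Cauchy--Schwarz, $\sL(\fw_k)=\sB(1,\fw_k)=0$ for all $k$. Since $\fw_i=x_ix_j+x_i(1-x_i-x_j)$, \eqref{R} gives $\sL(x_ix_j)=0$. Thus every feasible solution has value zero, including the one given by a global minimizer. Hence $\nu^*_{\mathsf{SR2}}=\nu^*=0$.

Now let $\sL_0$ be the average of the evaluations at the seven points of $\sF\cap\{0,1\}^4$. Then $\sL_0(\fq)=0$, and $\sL_0(\fa^2)>0$ for every affine $\fa\ne0$. The only products of two slacks on which $\sL_0$ vanishes are
\[
x_ix_j,\qquad x_i(1-x_i-x_j),\qquad x_j(1-x_i-x_j).
\]
Add $\epsilon\Delta$ to $\sL_0(xx^\top)$, where
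\[
\Delta=\begin{bmatrix}-1&0&1&1\\0&-1&1&0\\1&1&-1&0\\1&0&0&-1\end{bmatrix}.
\]
The listed products take the nonnegative values $\epsilon\Delta_{ij}$ and $\epsilon(1-\Delta_{ij})$. For small $\epsilon>0$, we obtain an $(\mathsf{SR})$-feasible solution of value $\epsilon(4-\frac{21}5)<0$. By Theorem~\ref{thm1},
\[
\nu^*_{\mathsf{SR}}=\nu^*_{\mathsf{SR{+}{+}}}<0=\nu^*_{\mathsf{SR2}}=\nu^*.
\]
(The bound $\nu^*_{\mathsf{SR}}$ is finite because $\sF$ is bounded; see the beginning of Section~\ref{Sec4}.)
\end{example}

\section{General Relaxations over Polytopes}\label{Sec4}

From now on, $\sF$ is bounded. We first define invariant relaxations. We then eliminate the multipliers from $(\mathsf{R+})$ and $(\mathsf{SR+})$, prove the characterization, and apply it.

A quadratic that vanishes on $\sA$ is a sum of affine multiples of the components of $H^\top x-h$. The equations in \eqref{R} therefore say exactly that $\sL(\ff)$ depends only on the restriction of $\ff$ to $\sA$. Accordingly, we regard polynomials in $x$ as functions on $\sA$. Let $\sN$ be the cone of affine functions on $\sA$ that are nonnegative on $\sF$. By Farkas' lemma, it is generated by $\fs_0,\dots,\fs_m$.

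By a \emph{relaxation} we now mean a closed convex set $\sC$ of $(\mathsf{R})$-feasible linearizations that contains the evaluation at each point of $\sF$. It does not depend on $(Q,c)$. For large $\beta$ we have $\beta\pm x_j\in\sN$, so \eqref{R} gives $|\sL(x_j)|\le\beta$ and $|\sL(x_ix_j)|\le\beta^2$. Thus $\sC$ is compact. Put
\[
\nu_{\sC}(\ff)=\min\{\sL(\ff):\sL\in\sC\}.
\]
Let $\nu_{\sC,\mathsf{R+}}(\fq)$ and $\nu_{\sC,\mathsf{SR+}}(\fq)$ be the values of $(\mathsf{R+})$ and $(\mathsf{SR+})$ under the additional constraint that the restriction of $\sL$ to quadratics in $x$ lies in $\sC$. Then
\begin{equation}\label{chain}
\nu_{\sC}(\fq)\le\nu_{\sC,\mathsf{R+}}(\fq)\le\nu_{\sC,\mathsf{SR+}}(\fq).
\end{equation}

\subsection{Affine Flows and Invariant Relaxations}

Let $\sT$ be the set of affine maps $\ft:\sA\to\sA$ with $\ft(\sF)\subseteq\sF$. It is closed under composition. An affine map on $\sA$ is determined by its values at the vertices of $\sF$, and it belongs to $\sT$ exactly when these values lie in $\sF$. Hence $\sT$ is a polytope. For $\ft\in\sT$, a quadratic $\ff$, and $\theta\ge0$, define
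\[
(\ft_*\sL)(\ff)=\sL(\ff\circ\ft),\qquad
(\sD_{\ft}\ff)(x)=\nabla\ff(x)^\top(\ft(x)-x),\qquad
\ft^{[\theta]}=e^{-\theta}\sum_{k\ge0}\frac{\theta^k}{k!}\,\ft^k,
\]
where $\ft^k$ is the $k$th iterate. Since $\ft(x)-x$ is parallel to $\sA$, the quadratic $\sD_{\ft}\ff$ is well defined on $\sA$. It is linear in $\ff$ and affine in $\ft$. The maps $\ft^{[\theta]}$ form the flow of the equation $\dot x=\ft(x)-x$, and they lie in $\sT$ because $\sT$ is compact and convex.

\begin{lemma}\label{lem3}
Let $\ft\in\sT$ and let $\ff$ be a quadratic.
\begin{enumerate}
\item[(i)] We have $\frac{d}{d\theta}(\ff\circ\ft^{[\theta]})=(\sD_{\ft}\ff)\circ\ft^{[\theta]}=\sD_{\ft}(\ff\circ\ft^{[\theta]})$.
\item[(ii)] The limit $\ft^{[\infty]}=\lim_{\theta\to\infty}\ft^{[\theta]}$ exists in $\sT$. It is idempotent, and its image is the set of fixed points of $\ft$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T$ be the linear operator on the span of $\{1\}\times\sA$ with $T(1,x)=(1,\ft(x))$. Then $\ft^{[\theta]}$ corresponds to $\exp(\theta(T-I))$. For (i), compose $\ff$ with $\ft^{[\theta+\delta]}=\ft^{[\delta]}\circ\ft^{[\theta]}=\ft^{[\theta]}\circ\ft^{[\delta]}$ and differentiate at $\delta=0$.

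For (ii), the powers of $T$ are bounded because $\sT$ is compact. So the eigenvalue $1$ is semisimple, and every other eigenvalue has modulus at most $1$ and hence real part less than $1$. Therefore $\exp(\theta(T-I))$ converges to a projection onto the kernel of $T-I$.
\end{proof}

We call $\sC$ \emph{invariant} if $\ft^{[\theta]}_*\sC\subseteq\sC$ for all $\ft\in\sT$ and $\theta\ge0$. As $\sC$ is closed, the inclusion then holds for $\theta=\infty$ too. A sufficient condition for invariance is that $\ft_*\sC\subseteq\sC$ for all $\ft\in\sT$.

We call $\sL$ \emph{stationary} for $\ff$ if $\sL(\sD_{\ft}\ff)\ge0$ for all $\ft\in\sT$. The linearizations that are stationary for $\ff$ form a closed convex set.

\begin{lemma}\label{lem4}
If $\sC$ is invariant, then every $\sL\in\sC$ with $\sL(\ff)=\nu_{\sC}(\ff)$ is stationary for $\ff$.
\end{lemma}
\begin{proof}
The function $\theta\mapsto\sL(\ff\circ\ft^{[\theta]})$ on $[0,\infty)$ is minimized at $0$. By Lemma~\ref{lem3}(i), its derivative there is $\sL(\sD_{\ft}\ff)$.
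\end{proof}

If $\pi\in\sT$ and $\pi_*\sL=\sL$, then $\sL(\ff)$ depends only on the restriction of $\ff$ to $\pi(\sA)$. We use this fact repeatedly below.

\subsection{Elimination of the Multipliers}

\begin{proposition}\label{prop1}
Let $\sL$ be $(\mathsf{R})$-feasible.
\begin{enumerate}
\item[(i)] $\sL$ has an $(\mathsf{R+})$-feasible extension if and only if it is stationary for $\fq$.
\item[(ii)] Suppose that $\sL$ is $(\mathsf{SR})$-feasible and stationary for $\fq$. Suppose also that there is an idempotent $\pi\in\sT$ such that $\pi_*\sL=\sL$, and such that $\fa\circ\pi=0$ for every affine $\fa$ with $\sL(\fa^2)=0$. Then $\sL$ has an $(\mathsf{SR+})$-feasible extension.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $u=(y,z)$ and $J=[\,G\ \ H\,]$, so that $\fr=\nabla\fq+Ju$, where $\nabla\fq=Qx+c$ has components $\partial_k\fq$. A \emph{multiplier map} is a linear map $\sM$ from the affine functions on $\sA$ to $\R^{m+p}$ such that
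\begin{gather}
\sL(\fa\,\nabla\fq)+J\,\sM(\fa)=0\quad\text{for all affine }\fa,\label{M1}\\
\sM_i\ge0\text{ on }\sN,\qquad \sM_i(\fs_i)=0\qquad(1\le i\le m).\label{M2}
\end{gather}

\emph{Step 1: A multiplier map exists if and only if $\sL$ is stationary for $\fq$.}
Let $\sM$ be a multiplier map and $\ft\in\sT$. Take the $k$th row of \eqref{M1} with $\fa=\ft_k-x_k$ and sum over $k$. On $\sA$ we have $G_i^\top(\ft-x)=\fs_i-\fs_i\circ\ft$ and $H^\top(\ft-x)=0$. We obtain
\begin{equation}\label{M3}
\sL(\sD_{\ft}\fq)=\sum_{i=1}^m\sM_i(\fs_i\circ\ft),
\end{equation}
which is nonnegative because $\fs_i\circ\ft\in\sN$.

Conversely, let $\sL$ be stationary. Then the identity map solves the linear program
\[
\min_{\ft}\left\{\sL(\nabla\fq^\top\ft):\ g_i-G_i^\top\ft\in\sN\ \ (1\le i\le m),\quad H^\top\ft-h=0\right\},
\]
whose variable is an $n$-tuple of affine functions on $\sA$. Its Lagrange multipliers are $m+p$ linear functionals on the affine functions. Their optimality conditions are \eqref{M1} and \eqref{M2}.

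\emph{Step 2: Extensions.}
An $(\mathsf{R+})$-feasible extension $\hat\sL$ gives the multiplier map $\sM(\fa)=\hat\sL(\fa u)$. With Step~1, this proves the ``only if'' part of (i).

In the other direction, take a multiplier map $\sM$ and a symmetric matrix $S$ of order $m+p$. Extend $\sL$ by $\hat\sL(\fa u)=\sM(\fa)$ for affine $\fa(x)$ and $\hat\sL(uu^\top)=S$. By \eqref{M1} and \eqref{M2}, all constraints in \eqref{Rp1}--\eqref{Rp3} that do not involve $S$ hold. The remaining ones are
\begin{equation}\label{S}
JS=-N,\qquad S_{ij}\ge0\quad(1\le i,j\le m),
\end{equation}
where $N\in\R^{n\times(m+p)}$ has $k$th row $\sM(\partial_k\fq)^\top$.

The cone $\{Gy+Hz:y\ge0\}$ is the polar of the recession cone of $\sF$, so it equals $\R^n$. Hence $J$ has a right inverse $E$. Writing $-\sum_iG_i$ as an element of this cone, we also find $w$ with $Jw=0$ and $w_1,\dots,w_m\ge1$. If $S_0$ is symmetric and $JS_0=-N$, then $S=S_0+\beta ww^\top$ satisfies \eqref{S} for large $\beta>0$.

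By \eqref{M1}, $NJ^\top=-\sL(\nabla\fq\,\nabla\fq^\top)$ is symmetric. Therefore
\[
S_0=-EN-N^\top E^\top+E\,NJ^\top E^\top
\]
is symmetric and satisfies $JS_0=-N$. This completes the proof of (i).

\emph{Step 3: Proof of (ii).}
Let $\sM$ be a multiplier map, and put $\sM'(\fa)=\sM(\fa\circ\pi)$. The functions $\fa$ and $\fa\circ\pi$ agree on $\pi(\sA)$, so $\sM'$ satisfies \eqref{M1}. For $i\le m$, we have $\sM'_i\ge0$ on $\sN$ because $\pi\in\sT$. Since $\sD_\pi\fq$ vanishes on $\pi(\sA)$, \eqref{M3} gives $\sum_{i\le m}\sM'_i(\fs_i)=0$, and so each term is zero. Thus $\sM'$ is a multiplier map.

By hypothesis, $\sM'$ vanishes on the kernel of the symmetric form $(\fa,\fb)\mapsto\sL(\fa\fb)$. Hence there is an affine map $\fu:\sA\to\R^{m+p}$ with $\sM'(\fa)=\sL(\fa\fu)$ for all $\fa$. Apply Step~2 to $\sM'$, this time with $S_0=\sL(\fu\fu^\top)$. Taking the components of $\fu$ for $\fa$ in \eqref{M1} gives $JS_0=-\sL(\nabla\fq\,\fu^\top)=-N$. The extension defined by $\sM'$ and $S_0$ is $\ff\mapsto\sL(\ff(x,\fu(x)))$, which satisfies \eqref{psd}. Adding $\beta ww^\top$ to $S_0$ preserves \eqref{psd} and yields \eqref{S}.
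\end{proof}

\subsection{Comparison of General Relaxations}

An optimal element of $\sC$ need not satisfy the last hypothesis of Proposition~\ref{prop1}(ii). The next result allows us to approach an optimal element by stationary elements that do. Call an idempotent $\pi\in\sT$ \emph{admissible} if
\[
\pi_*\sC\subseteq\sC\qquad\text{and}\qquad \sL(\fq\circ\pi)\le\sL(\fq)\quad\text{for all }\sL\in\sC.
\]
The identity map is admissible.

\begin{proposition}\label{prop2}
Let $\sC$ be invariant, and let $\pi$ be an admissible idempotent whose image has the smallest possible dimension. Then some element of $\relint(\pi_*\sC)$ is stationary for $\fq$.
\end{proposition}
\begin{proof}
Put $\sC'=\pi_*\sC=\{\sL\in\sC:\pi_*\sL=\sL\}$, and suppose that the assertion is false. Let $\ft^{(1)},\dots,\ft^{(k)}$ be the vertices of $\sT$, and define the linear map $\Lambda(\sL)=(\sL(\sD_{\ft^{(j)}}\fq))_{j=1}^k$. Stationarity for $\fq$ means $\Lambda(\sL)\ge0$. Thus $\R^k_+$ misses $\Lambda(\relint\sC')$, which equals $\relint\Lambda(\sC')$ by~\cite[Theorem~6.6]{Rock70}.

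If a nonempty polyhedron misses the relative interior of a nonempty convex set, then the two are separated by a hyperplane that does not contain the convex set~\cite[Theorem~20.2]{Rock70}. So there are $\lambda\ne0$ and $\gamma$ with $\lambda^\top a\ge\gamma\ge\lambda^\top b$ for all $a\in\R^k_+$ and $b\in\Lambda(\sC')$, where the second inequality is strict for some $b$. Necessarily $\lambda\ge0$ and $\gamma\le0$. Scale so that $\sum_j\lambda_j=1$, and put $\ft=\sum_j\lambda_j\ft^{(j)}\in\sT$. Then $\sL(\sD_{\ft}\fq)\le0$ for all $\sL\in\sC'$, with strict inequality for some $\sL_1\in\sC'$.

Let $\sigma=\pi\circ\ft$. By admissibility, each $\sL\in\sC'$ minimizes $\fq-\fq\circ\pi$ over $\sC$. Lemma~\ref{lem4} gives $\sL(\sD_{\ft}(\fq\circ\pi))\le\sL(\sD_{\ft}\fq)$. For $x\in\pi(\sA)$,
\[
\sD_{\ft}(\fq\circ\pi)(x)=\nabla\fq(\pi(x))^\top\big(\pi(\ft(x))-\pi(x)\big)=\sD_\sigma\fq(x).
\]
Consequently,
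\begin{equation}\label{descent}
\sL(\sD_\sigma\fq)\le0\quad\text{for all }\sL\in\sC',\qquad \sL_1(\sD_\sigma\fq)<0.
\end{equation}

All iterates of $\sigma$ map $\pi(\sA)$ into itself, and hence so does $\sigma^{[\theta]}$. Thus $\pi\circ\sigma^{[\theta]}\circ\pi=\sigma^{[\theta]}\circ\pi$. Together with invariance, this gives $\sigma^{[\theta]}_*\sC'\subseteq\sC'$. By Lemma~\ref{lem3}(i) and \eqref{descent}, every $\sL\in\sC'$ satisfies
\[
\frac{d}{d\theta}\,\sL(\fq\circ\sigma^{[\theta]})=(\sigma^{[\theta]}_*\sL)(\sD_\sigma\fq)\le0.
\]
It follows that $\pi'=\sigma^{[\infty]}\circ\pi$ satisfies $\pi'_*\sC\subseteq\sC$ and $\sL(\fq\circ\pi')\le\sL(\fq\circ\pi)\le\sL(\fq)$ for all $\sL\in\sC$.

The fixed points of $\sigma$ form an affine subspace of $\pi(\sA)$. By Lemma~\ref{lem3}(ii), $\pi'$ maps $\sA$ into this subspace and fixes it pointwise. So $\pi'$ is an admissible idempotent. By the minimality of $\pi$, the subspace is all of $\pi(\sA)$. But then $\sD_\sigma\fq$ vanishes on $\pi(\sA)$, and $\sL_1(\sD_\sigma\fq)=0$. This contradicts \eqref{descent}.
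\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm2}
Let $\sF$ be bounded and let $\sC$ be a relaxation. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sC$ is invariant.
\item[(b)] $\nu_{\sC,\mathsf{R+}}(\fq)=\nu_{\sC}(\fq)$ for every $(Q,c)$.
\end{enumerate}
If all elements of $\sC$ are $(\mathsf{SR})$-feasible, then (a) and (b) are also equivalent to
\begin{enumerate}
\item[(c)] $\nu_{\sC,\mathsf{SR+}}(\fq)=\nu_{\sC}(\fq)$ for every $(Q,c)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem4} and Proposition~\ref{prop1}(i) show that (a) implies (b). By \eqref{chain}, (c) implies (b).

Assume (b). Up to an additive constant, every quadratic is an objective function $\fq$, and the elements of $\sC$ that are stationary for it form a compact set. By (b) and Proposition~\ref{prop1}(i), every quadratic therefore has a stationary minimizer in $\sC$.

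Fix $\ft\in\sT$ and a quadratic $\ff$, and put $\psi(\theta)=\nu_{\sC}(\ff\circ\ft^{[\theta]})$. Since $\sC$ is compact, $\psi$ is locally Lipschitz. Let $\theta>0$ be a point at which $\psi$ is differentiable, and let $\sL_\theta$ be a stationary minimizer for $\ff\circ\ft^{[\theta]}$. The function $\delta\mapsto\sL_\theta(\ff\circ\ft^{[\delta]})-\psi(\delta)$ is nonnegative and vanishes at $\delta=\theta$. By Lemma~\ref{lem3}(i),
\[
\psi'(\theta)=\sL_\theta\big(\sD_{\ft}(\ff\circ\ft^{[\theta]})\big)\ge0.
\]
This holds for almost every $\theta$, so $\psi$ is nondecreasing. For all $\sL\in\sC$ and $\theta\ge0$, we obtain $(\ft^{[\theta]}_*\sL)(\ff)\ge\psi(\theta)\ge\nu_{\sC}(\ff)$. As $\ff$ is arbitrary and $\sC$ is closed and convex, the separation theorem gives $\ft^{[\theta]}_*\sL\in\sC$. This proves (a).

Finally, assume (a), and let all elements of $\sC$ be $(\mathsf{SR})$-feasible. Take $\pi$ and a stationary $\sL^\circ\in\relint(\pi_*\sC)$ from Proposition~\ref{prop2}. Applying $\pi_*$ to a minimizer of $\fq$ over $\sC$ gives a minimizer $\sL^*\in\pi_*\sC$, which is stationary by Lemma~\ref{lem4}. For $0<\epsilon\le1$, the linearization
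\[
\sL_\epsilon=(1-\epsilon)\sL^*+\epsilon\sL^\circ
\]
is stationary for $\fq$ and lies in $\relint(\pi_*\sC)$.

Suppose that $\sL_\epsilon(\fa^2)=0$. The linear function $\sL\mapsto\sL(\fa^2)$ is nonnegative on $\pi_*\sC$ and vanishes at a relative interior point, so it vanishes on all of $\pi_*\sC$. This set contains the evaluation at $\pi(x)$ for every $x\in\sF$. Hence $\fa\circ\pi=0$ on $\sF$, and thus on $\sA$. By Proposition~\ref{prop1}(ii), $\sL_\epsilon$ has an $(\mathsf{SR+})$-feasible extension. Letting $\epsilon\to0$ gives $\nu_{\sC,\mathsf{SR+}}(\fq)\le\nu_{\sC}(\fq)$, which proves (c).
\end{proof}

\subsection{Hierarchies and Triangle Inequalities}

Let $k\ge2$, and let $\mathsf{I}$ be a set of pairs $(i,j)$ of nonnegative integers with $i+2j\le k$ that contains $(2,0)$. Consider the linear functionals $\sL$ on the polynomial functions of degree at most $k$ on $\sA$ that satisfy $\sL(1)=1$ and
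\begin{equation}\label{hier}
\sL(\fa_1\cdots\fa_i\,\ff^2)\ge0\quad\text{whenever }(i,j)\in\mathsf{I},\ \ \fa_1,\dots,\fa_i\in\{\fs_0,\dots,\fs_m\},\ \ \deg\ff\le j.
\end{equation}
Let $\sC_{\mathsf{I}}$ be the closure of the set of their restrictions to quadratics.

The choice $\mathsf{I}=\{(2,0),(k,0)\}$ gives the RLT relaxation of degree $k$~\cite{SA99}. Adding all pairs with $i\le1$ combines it with the moment relaxation of Lasserre~\cite{Las01}. Taking all pairs gives the moment relaxation built from all products of constraints. We refer to the last two families as moment-RLT hierarchies.

\begin{corollary}\label{cor1}
For all $k$, $\mathsf{I}$, and $(Q,c)$, we have $\nu_{\sC_{\mathsf{I}},\mathsf{R+}}(\fq)=\nu_{\sC_{\mathsf{I}}}(\fq)$. If $(0,1)\in\mathsf{I}$, then also $\nu_{\sC_{\mathsf{I}},\mathsf{SR+}}(\fq)=\nu_{\sC_{\mathsf{I}}}(\fq)$.
\end{corollary}
\begin{proof}
By multilinearity, \eqref{hier} extends to all $\fa_1,\dots,\fa_i\in\sN$. Composition with $\ft\in\sT$ preserves $\sN$ and does not raise degrees. Thus $\ft_*\sC_{\mathsf{I}}\subseteq\sC_{\mathsf{I}}$, and Theorem~\ref{thm2} applies.
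\end{proof}

The case $k=2$ recovers Corollaries~1 and~2 of~\cite{Y25}.

Next, let $\sF=[-1,1]^n$, and put $\Phi(\fa_1,\fa_2,\fa_3)=1+\fa_1\fa_2+\fa_1\fa_3+\fa_2\fa_3$. The triangle inequalities~\cite{Pad89,BL09} read $\sL(\Phi(\pm x_i,\pm x_j,\pm x_k))\ge0$ for distinct $i,j,k$ and all choices of signs.

\begin{corollary}\label{cor2}
Let $\sC$ consist of the $(\mathsf{SR})$-feasible linearizations that satisfy all triangle inequalities. Then $\nu_{\sC,\mathsf{SR+}}(\fq)=\nu_{\sC}(\fq)$ for every $(Q,c)$.
\end{corollary}
\begin{proof}
Let $\sL\in\sC$ and $\ft\in\sT$. As in Corollary~\ref{cor1}, $\ft_*\sL$ is $(\mathsf{SR})$-feasible. Each component of $\ft$ has the form $\alpha+a^\top x$ with $|\alpha|+\|a\|_1\le1$, so it is a convex combination of $\pm1,\pm x_1,\dots,\pm x_n$. Since $\Phi$ is affine in each argument, it suffices to check $\sL(\Phi(\fa_1,\fa_2,\fa_3))\ge0$ for arguments from this list.

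If they involve three distinct variables, this is a triangle inequality. By the symmetry of $\Phi$, all other cases follow from \eqref{R}, \eqref{psd}, and the identities
\[
\Phi(\pm1,\fa,\fb)=(1\pm\fa)(1\pm\fb),\quad
\Phi(\fa,-\fa,\fb)=1-\fa^2,\quad
\Phi(\fa,\fa,\fb)=(\fa+\fb)^2+(1-\fb^2).
\]
Hence $\sC$ is invariant, and Theorem~\ref{thm2} applies.
\end{proof}

Our last example shows that the KKT conditions can help if we omit either the semidefinite constraint or some of the triangle inequalities.

\begin{example}\label{ex4}
Let $\sF=[-1,1]^3$, and let $\sC$ be given by $(\mathsf{R})$ and all triangle inequalities. Put $\ff_1=x_1x_2+x_1x_3+x_2x_3$, $\ff_2=x^\top x$, and $\fq=\ff_1+\frac13\ff_2$. The linearization with $\sL(x)=0$, $\sL(x_j^2)=-1$, and $\sL(x_ix_j)=-\frac13$ for $i\ne j$ lies in $\sC$. So $\nu_{\sC}(\fq)\le-2$.

Let $\ft_{ij}\in\sT$ overwrite $x_j$ by $x_i$. Then $\sD_{\ft_{ij}}\fq+\sD_{\ft_{ji}}\fq=\frac13(x_i-x_j)^2$. Summing over the three pairs shows that every stationary $\sL\in\sC$ satisfies $\sL(\ff_2)\ge\sL(\ff_1)\ge-1$. By Proposition~\ref{prop1}(i),
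\[
\nu_{\sC,\mathsf{R+}}(\fq)\ge-\tfrac43>\nu_{\sC}(\fq).
\]

Now let $\sF=[-1,1]^4$, and let $\sC$ be given by $(\mathsf{SR})$ and the triangle inequalities in $x_1,x_2,x_3$ only. Take $\sL$ with mean zero, unit variances, covariances $-\frac12$ among $x_1,x_2,x_4$, and all other covariances zero. Then $\sL\in\sC$. The map $\ft$ that overwrites $x_3$ by $x_4$ is idempotent, so $\ft^{[\infty]}=\ft$. Since $(\ft_*\sL)(1+\ff_1)=-\frac12$, the relaxation $\sC$ is not invariant. By Theorem~\ref{thm2}, the KKT conditions strictly improve its bound for some objective function.
\end{example}

\section{Concluding Remarks}\label{Sec5}

The KKT conditions can change the SDP-RLT bound of a quadratic program only if that bound is $-\infty$. The attainment hypothesis of~\cite[Theorem~2]{Y25} can fail, but it is not needed. Over a polytope, both theorems of~\cite{Y25} are instances of one criterion: the linearized KKT conditions never improve a relaxation exactly when it is invariant under the affine flows that preserve the polytope.

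Two questions remain. First, Theorem~\ref{thm2} uses boundedness both for compactness and to satisfy the inequalities $\sL(y_iy_j)\ge0$. We do not know which relaxations over an unbounded polyhedron share the property in Theorem~\ref{thm1}. Second, Example~\ref{ex3} shows that second-order conditions along quadratic directions can close a gap that the KKT conditions leave unchanged. It would be useful to identify the polytopes on which this happens.

\end{document}
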